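# An entrywise analysis of a parameter-dependent multigrid smoother

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grasedyck, Klever, Löbbert and Werthmann introduced a Jacobi smoother in which a $k$-term exponential sum replaces the inverse diagonal. We give a short proof of its tensor representation and its smoothing estimate for symmetric positive definite systems that depend affinely on $d$ discrete parameters. The representation is checked on one diagonal entry. The estimate follows from Bernoulli's inequality and does not use the representation. It holds on each level for all positive weights and all admissible damping factors. It is uniform in the level if the damping is fixed, the diagonal entries lie in intervals of bounded ratio, and the weights are scaled to these intervals. Under the approximation property, and in exact arithmetic, this gives convergence of the two-grid method and of the symmetric Galerkin V-cycle. Two examples show that the original statements need correction: the rank bound $kd$ must in general be $kd+1$, and uniformity in the level can fail on unbounded intervals.

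## 1 Introduction

Discretizing a partial differential equation with $d$ parameters gives a family of linear systems
$$A(p)\,u(p)=f(p),\qquad p=(p_1,\dots,p_d).$$
With $n$ values per parameter the family has $n^d$ members. Low-rank tensor formats treat all members at once, provided that every component of the solver has small rank. For a Jacobi smoother, the difficult component is the inverse diagonal.

Multigrid methods in tensor formats were used in [1, 5]. Grasedyck, Klever, Löbbert and Werthmann [4] replaced the inverse diagonal by an exponential sum. Their main result states that this approximation has low rank [4, Theorem 4.15], that it has the smoothing property, also in a modified form [4, Theorems 4.17 and 4.18], and hence that the two-grid method converges under the approximation property [4, Theorem 3.9]. Later work concerns tensor operator exponentials [6], operator-dependent grid transfers [7] and multilevel preconditioning [12]. We know of no shorter proof than that of [4], although we could not consult the full texts of [6, 7].

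That proof factors a matrix exponential into commuting Kronecker factors and splits each factor by a spatial projection. It then expands the product over the $2^d$ subsets of the parameters and removes most terms by a disjointness assumption. Positive definiteness is read off from the result, and smoothing is inferred by analogy with the exact Jacobi method. The lower bound on the exponential sum that this analogy needs is not given.

We work with a single diagonal entry instead. Grouping the grid points by their coefficients gives the representation at once, with no expansion and no disjointness assumption. A lower bound for the same entry gives the smoothing estimate, with an explicit constant. The original and the modified smoother are covered by one argument.

Two claims of [4] are false as printed, and we prove them in corrected form. The rank formula omits the grid points on which no parameter acts, which adds one term. The interval containing the diagonal entries is allowed to be unbounded. Our estimate covers this case on each fixed level, but a level-independent bound can then fail for every admissible damping.

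Several ingredients are classical. The splitting into smoothing and approximation properties is Hackbusch's [8, 9], and Lemma 3.2 is a variant of the standard estimate [9, Lemma 11.23]. The use of Bernoulli's inequality is borrowed from V-cycle theory [2, 11]. Separating variables by exponentials is also standard [3, 10], and the spatial projections are adapted from [4]. No result from these sources is used without proof.

Section 2 fixes the setting, Section 3 contains the multigrid estimates, and Section 4 treats the smoother. The main result needs only Lemma 3.2 and Theorems 3.5, 4.2 and 4.3. Section 5 gives the two counterexamples.

## 2 Affine diffusion model problem

The model problem is $-\nabla\cdot(\sigma(x,p)\nabla u)=f$ with Dirichlet boundary conditions and a piecewise constant coefficient $\sigma$. We need only the algebraic form of its discretization.

Let $\mathcal I=\mathcal I_1\times\dots\times\mathcal I_d$ with finite sets $\mathcal I_\mu\subset\mathbb R$. On each grid level $\ell\in\mathbb N_0$ we assume that
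$$A_\ell(p)=A_\ell^{(0)}+\sum_{\mu=1}^d p_\mu A_\ell^{(\mu)} \tag{1}$$
is symmetric positive definite (SPD) for all $p\in\mathcal I$.

We write $\|\cdot\|$ for the spectral norm, $\rho$ for the spectral radius, and $\le$ for the semidefinite order of symmetric matrices. The energy norm of a matrix $M$ is $\|M\|_A=\|A^{1/2}MA^{-1/2}\|$. All iterations are carried out in exact arithmetic, without rank truncation.

## 3 Parameter-dependent multigrid method

This section does not use the affine form (1). Let $S_\ell(p)$ be the iteration matrix of the smoother, $P_\ell(p)$ the prolongation and $R_\ell(p)$ the restriction. We suppress $p$ when it is fixed.

### 3.1 Smoothing property

**Definition 3.1 (Smoothing property).** The *smoothing property* holds if there is a function $\eta$ with $\eta(\nu)\to0$ as $\nu\to\infty$ such that
$$\|A_\ell(p)S_\ell(p)^\nu\|\le\eta(\nu)\,\|A_\ell(p)\|\qquad\text{for all }\nu,\ell\in\mathbb N_0,\ p\in\mathcal I .$$

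This is [4, Definition 3.1] in its strong form, with no upper limit on $\nu$.

**Lemma 3.2.** *Let $A$ and $B$ be SPD, and let $\kappa>0$ be such that*
$$\rho(BA)\le1,\qquad B\ge\frac{\kappa}{\|A\|}\,\mathrm{Id}. \tag{2}$$
*Then for all $\nu\in\mathbb N_0$*
$$\|A(\mathrm{Id}-BA)^\nu\|\le\frac{\|A\|}{1+\kappa\nu}.$$

*Proof.* The symmetric matrix $X=A^{1/2}BA^{1/2}$ is similar to $BA$, so its eigenvalues lie in $(0,1]$. For $x\in[0,1]$, Bernoulli's inequality gives
$$(1-x)^\nu(1+\nu x)\le(1-x^2)^\nu\le1. \tag{3}$$
Hence
$$0\le A(\mathrm{Id}-BA)^\nu=A^{1/2}(\mathrm{Id}-X)^\nu A^{1/2}\le A^{1/2}(\mathrm{Id}+\nu X)^{-1}A^{1/2}=(A^{-1}+\nu B)^{-1}.$$
By (2), $A^{-1}+\nu B\ge(1+\kappa\nu)\|A\|^{-1}\,\mathrm{Id}$. ∎

**Remark 3.3.** The Richardson method $B=c_0\|A\|^{-1}\mathrm{Id}$ has $\kappa=c_0$, and the Jacobi method $B=\omega\operatorname{diag}(A)^{-1}$ has $\kappa=\omega$. For $\nu\ge1$ one may replace (3) by the classical bound $x(1-x)^\nu\le\nu^\nu/(\nu+1)^{\nu+1}\le1/(2\nu+2)$. The same computation then gives $A(\mathrm{Id}-BA)^\nu\le B^{-1}/(2\nu+2)$, and with it the constants of [4, Theorems 3.5 and 3.6].

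### 3.2 Approximation property and convergence

Put $K_\ell=A_\ell^{-1}-P_\ell A_{\ell-1}^{-1}R_\ell$.

**Definition 3.4 (Approximation property).** The *approximation property* holds if there is a constant $C_A>0$ with $\|K_\ell(p)\|\le C_A/\|A_\ell(p)\|$ for all $\ell\ge1$ and $p\in\mathcal I$.

As in [4, Theorem 3.9], this is a hypothesis of the convergence statements. It does not involve the smoother. The two-grid method with $\nu$ presmoothing steps has the iteration matrix
$$M_\ell^{\mathrm{TGM}}=(\mathrm{Id}-P_\ell A_{\ell-1}^{-1}R_\ell A_\ell)S_\ell^\nu .$$

**Theorem 3.5.** *Assume the smoothing and approximation properties. Then $\|M_\ell^{\mathrm{TGM}}(p)\|\le C_A\eta(\nu)$ for all $\ell\ge1$ and $p\in\mathcal I$. This bound is below any given $\zeta\in(0,1)$ for all sufficiently large $\nu$.*

*Proof.* Take norms in Hackbusch's factorization $M_\ell^{\mathrm{TGM}}=K_\ell\cdot A_\ell S_\ell^\nu$. ∎

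Condition (2) also controls the V-cycle, which is the method used in the experiments of [4]. With $\nu$ pre- and $\nu$ postsmoothing steps, its iteration matrix is given by $M_0=0$ and
$$M_\ell=S_\ell^\nu\big(\mathrm{Id}-P_\ell(\mathrm{Id}-M_{\ell-1})A_{\ell-1}^{-1}R_\ell A_\ell\big)S_\ell^\nu .$$
The next bound is classical, see [2] and [11, Corollary 3.3]. We include its proof for completeness.

**Theorem 3.6.** *Assume the approximation property, the Galerkin condition $A_{\ell-1}=R_\ell A_\ell P_\ell$, and that $R_\ell$ is a positive multiple of $P_\ell^T$. Let $S_\ell=\mathrm{Id}-B_\ell A_\ell$, where $B_\ell$ is SPD and satisfies (2) with one $\kappa$ for all $\ell$ and $p$. Then for every $\nu\ge1$*
$$\|M_\ell(p)\|_{A_\ell(p)}\le\delta:=\frac{C_A}{C_A+2\kappa\nu}<1 .$$

*Proof.* We show by induction that $N_\ell=M_\ell A_\ell^{-1}$ satisfies $0\le N_\ell\le\delta A_\ell^{-1}$. This is clear for $\ell=0$. Let $\ell\ge1$ and drop the index $\ell$.

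The matrix $K$ is symmetric, and the Galerkin condition gives $K=KAK\ge0$. The approximation property and (2) give $K\le(C_A/\kappa)B$. Since $ASA^{-1}=S^T$, we have
$$N=S^\nu(K+PN_{\ell-1}R)(S^T)^\nu .$$
By the induction hypothesis and the identity $(1-\delta)C_A/\kappa=2\nu\delta$,
$$0\le K+PN_{\ell-1}R\le K+\delta(A^{-1}-K)\le\delta(A^{-1}+2\nu B).$$
With $X=A^{1/2}BA^{1/2}$, inequality (3) for the exponent $2\nu$ yields
$$0\le A^{1/2}NA^{1/2}\le\delta(\mathrm{Id}-X)^{2\nu}(\mathrm{Id}+2\nu X)\le\delta\,\mathrm{Id}.$$
This completes the induction. Since $A^{1/2}NA^{1/2}=A^{1/2}MA^{-1/2}$, it also proves the theorem. ∎

## 4 Representation of the parameter-dependent smoother

### 4.1 Diagonal operators

We identify a family $G(p)$, $p\in\mathcal I$, with the block-diagonal matrix $\mathbf G$ that has these blocks. Its *CP rank* is the least number of Kronecker products $G_d\otimes\dots\otimes G_1\otimes G_0$ with sum $\mathbf G$. Here $G_0$ acts on the grid and $G_\mu$ on $\mathbb R^{\mathcal I_\mu}$. Let $\Lambda_\mu$ be the diagonal matrix that lists the elements of $\mathcal I_\mu$.

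The two smoothers of [4] are built from diagonal families of the form
$$\Delta(p)=\Delta^{(0)}+\sum_{\mu=1}^dp_\mu\Delta^{(\mu)}. \tag{4}$$
The *approximate Jacobi method* uses $D_\ell(p)=\operatorname{diag}(A_\ell(p))$. The *modified method* assumes that all $p_\mu$ and all diagonal entries of $A_\ell^{(0)},\dots,A_\ell^{(d)}$ are nonnegative, and it uses
$$\widetilde D_\ell(p)=\operatorname{diag}(A_\ell^{(0)})+\sum_{\mu=1}^dp_\mu\,\|\operatorname{diag}(A_\ell^{(\mu)})\|\,\mathrm{Id}\ \ge\ D_\ell(p).$$

Let $\Delta_\ell$ be either family, and put $q=1$ for $D_\ell$ and $q=d+1$ for $\widetilde D_\ell$. Then every diagonal entry $t$ of $\Delta_\ell(p)$ satisfies
$$0<t\le q\,\|A_\ell(p)\|. \tag{5}$$
For $D_\ell$ this holds because $A_\ell(p)$ is SPD. For $\widetilde D_\ell$, each of the $d+1$ summands has the same norm as the corresponding nonnegative summand of $D_\ell(p)$, and that norm is at most $\|D_\ell(p)\|\le\|A_\ell(p)\|$.

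**Definition 4.1 (Type).** The *type* of a grid point $i$ for the family (4) is the vector $c(i)=(\Delta^{(1)}_{ii},\dots,\Delta^{(d)}_{ii})$. Let $\mathcal C$ be the set of types that occur. For $c\in\mathcal C$, let $\Pi_c$ be the diagonal projection onto the grid points of type $c$.

### 4.2 Smoother

An *exponential sum* is a function $E(t)=\sum_{m=1}^k\alpha_me^{-\beta_mt}$ with $\alpha_m,\beta_m>0$. It is positive and decreasing, and on a diagonal matrix it acts on each diagonal entry.

**Theorem 4.2 (Representation).** *For every family (4) and every exponential sum $E$,*
$$E(\boldsymbol\Delta)=\sum_{c\in\mathcal C}\sum_{m=1}^k\alpha_m\;e^{-\beta_mc_d\Lambda_d}\otimes\dots\otimes e^{-\beta_mc_1\Lambda_1}\otimes e^{-\beta_m\Delta^{(0)}}\Pi_c. \tag{6}$$
*The CP rank is at most $k|\mathcal C|$, and at most $k(|\mathcal C|-1)+1$ if $0\in\mathcal C$.*

*Proof.* Both sides are diagonal. At the position $(p,i)$ only $c=c(i)$ contributes to the right-hand side, and it contributes
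$$\sum_{m=1}^k\alpha_m\exp\Big(-\beta_m\Big(\Delta^{(0)}_{ii}+\sum_{\mu=1}^d c_\mu p_\mu\Big)\Big)=E(\Delta(p)_{ii}).$$
The $k$ terms with $c=0$ add up to the single product $\mathrm{Id}\otimes\dots\otimes\mathrm{Id}\otimes E(\Delta^{(0)})\Pi_0$. ∎

The modified family $\widetilde D_\ell$ has only one type, so its rank is at most $k$.

For $D_\ell$, suppose that the diagonals of $A_\ell^{(1)},\dots,A_\ell^{(d)}$ have disjoint supports and take $L_1,\dots,L_d$ distinct nonzero values. Then there are $\sum_\mu L_\mu$ nonzero types, and the rank is at most $1+k\sum_\mu L_\mu$. The case $L_\mu=1$ is the setting of [4, Theorem 4.15]. There the rank is at most $kd+1$, and at most $kd$ if the supports cover the grid. Formula (6) remains valid for overlapping supports, but the number of types may then be large.

**Theorem 4.3 (Smoothing).** *Let $\Delta_\ell$ and $q$ be as in Section 4.1. Let $E_\ell$ be any exponential sum, and let the damping factor be admissible, that is,*
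$$0<\omega_\ell\le\Big(\max_{p\in\mathcal I}\rho\big(E_\ell(\Delta_\ell(p))A_\ell(p)\big)\Big)^{-1}.$$
*Let $\gamma_\ell>0$ be the minimum of $tE_\ell(t)$ over the finitely many diagonal entries $t$ of $\boldsymbol\Delta_\ell$. Then $S_\ell(p)=\mathrm{Id}-\omega_\ell E_\ell(\Delta_\ell(p))A_\ell(p)$ satisfies*
$$\|A_\ell(p)S_\ell(p)^\nu\|\le\frac{\|A_\ell(p)\|}{1+\nu\,\omega_\ell\gamma_\ell/q}\qquad\text{for all }\nu\in\mathbb N_0,\ p\in\mathcal I. \tag{7}$$
*Thus the smoothing property holds with $\eta(\nu)=1/(1+\kappa\nu)$ whenever $\kappa:=\inf_\ell\omega_\ell\gamma_\ell/q$ is positive.*

*This is the case if $\omega_\ell=\omega$ is fixed and there are an exponential sum $E$, a number $Q<\infty$ and numbers $a_\ell>0$ such that*
$$\text{the diagonal entries of }\boldsymbol\Delta_\ell\text{ lie in }[a_\ell,Qa_\ell],\qquad E_\ell(t)=E(t/a_\ell)/a_\ell. \tag{8}$$

*Proof.* By (5), each diagonal entry $t$ of $\Delta_\ell(p)$ satisfies
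$$E_\ell(t)\ge\frac{\gamma_\ell}{t}\ge\frac{\gamma_\ell}{q\|A_\ell(p)\|}.$$
So the diagonal matrix $B=\omega_\ell E_\ell(\Delta_\ell(p))$ satisfies (2) with the constant $\omega_\ell\gamma_\ell/q$, and Lemma 3.2 gives (7). Under (8), put $s=t/a_\ell\in[1,Q]$. Then $tE_\ell(t)=sE(s)\ge E(Q)>0$ on every level. ∎

The scaling in (8) is that of [4, Remark 4.14]. It includes a fixed interval $[a,b]$ with $b<\infty$, as well as intervals that scale like $h_\ell^{-2}$ with the grid size $h_\ell$. Estimate (7) itself needs no condition on the interval.

**Corollary 4.4 (Convergence).** *In Theorem 4.3 let $\kappa>0$, and assume the approximation property. Then, for all $\ell\ge1$, $p\in\mathcal I$ and $\nu\ge1$,*
$$\|M_\ell^{\mathrm{TGM}}(p)\|\le\frac{C_A}{1+\kappa\nu}.$$
*If moreover the Galerkin condition holds and $R_\ell$ is a positive multiple of $P_\ell^T$, then the V-cycle satisfies $\|M_\ell(p)\|_{A_\ell(p)}\le C_A/(C_A+2\kappa\nu)$.*

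*Proof.* Apply Theorems 3.5 and 3.6. Condition (2) was verified in the proof of Theorem 4.3. ∎

The following remarks concern the choice of weights and damping. They are not needed for the results above.

**Remark 4.5 (Weights).** In [4], $E$ is the best uniform $k$-term approximation of $1/s$ on $[1,Q]$, computed in [10]. If its error is $\varepsilon$, then $\gamma_\ell\ge1-Q\varepsilon$.

For these best approximations, $k$ and the interval may even vary with the level, as long as the ratio of the endpoints stays at most $Q$. To see this, note that $0\le1/s-e^{1-s}\le1/4$ for $s\ge1$. The upper bound is clear for $s\ge4$, and on $[1,4]$ it holds because $(4-s)e^{s-1}/(4s)$ decreases from $3/4$. So every best approximation has error at most $1/4$ on its interval. There $E(s)\ge1/4$ for $s\le2$, and for $s>2$ the log-convexity of $E$ gives
$$E(s)\ge E(2)^{s-1}/E(1)^{s-2}\ge5^{2-s}/4 .$$
Hence $\gamma_\ell\ge5^{-Q}$.

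**Remark 4.6 (Damping).** Suppose that each row of $A_\ell(p)$ has at most $z$ nonzero entries. Since $|A_{ij}|\le(A_{ii}A_{jj})^{1/2}$, we have $A_\ell(p)\le zD_\ell(p)\le z\Delta_\ell(p)$. Under (8), every $0<\omega\le1/(z\max_{1\le s\le Q}sE(s))$ is therefore admissible on all levels.

## 5 Examples

We now show that both corrections to the statements of [4] are necessary.

**Example 5.1 (Rank).** Let $d=k=1$, $\mathcal I=\{0,1\}$ and $A(p)=\mathrm{Id}_2+p\operatorname{diag}(1,0)$. The assumptions of [4, Theorem 4.15] hold. Arranged by parameter value and grid point, the diagonal entries of $E(\mathbf D)$ form the matrix
$$\alpha_1e^{-\beta_1}\begin{pmatrix}1&1\\e^{-\beta_1}&1\end{pmatrix}.$$
This matrix has rank two, whereas a single Kronecker product would give rank at most one. So the bound $kd$ of [4, Remark 4.16] fails. The missing term is the one with $c=0$ in (6), which corresponds to the empty subset in the expansion of [4].

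**Example 5.2 (Unbounded interval).** Let $h_\ell=2^{-\ell-1}$, $T_\ell=h_\ell^{-2}\operatorname{tridiag}(-1,2,-1)$ and $A_\ell(p)=(1+p)T_\ell$ for $p\in\{0,1\}$. With $t_\ell=2h_\ell^{-2}$ we have
$$D_\ell(p)=\widetilde D_\ell(p)=(1+p)\,t_\ell\,\mathrm{Id}.$$
All diagonal entries lie in $[1,\infty)$. So [4, Theorems 4.17 and 4.18] allow the same exponential sum $E$ on every level, with $a=1$ and $b=\infty$.

Put $\beta=\min_m\beta_m$, so that $E(2t)\le e^{-\beta t}E(t)$ for $t>0$. Admissibility at $p=0$ requires $\omega_\ell E(t_\ell)\|T_\ell\|\le1$. At $p=1$ we obtain
$$\|\mathrm{Id}-S_\ell(1)\|=2\omega_\ell E(2t_\ell)\|T_\ell\|\le2e^{-\beta t_\ell}\longrightarrow0\qquad(\ell\to\infty).$$
Hence $\|A_\ell(1)S_\ell(1)^\nu\|/\|A_\ell(1)\|\to1$ for each fixed $\nu$, and the smoothing property fails for every admissible sequence $\omega_\ell$. It also fails in the weaker form of [4, Definition 3.1], where $\nu\le\overline\nu(h_\ell)$ with $\overline\nu(h_\ell)\to\infty$. With the scaled weights (8), for $a_\ell=t_\ell$ and $Q=2$, and a fixed admissible damping factor, Theorem 4.3 restores it.

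In summary, one diagonal entry determines both properties of the smoother. Its type gives the tensor representation, and a lower bound for $tE_\ell(t)$ gives the smoothing estimate. If $\omega_\ell\gamma_\ell$ stays bounded away from zero and the approximation property holds, the two-grid method with sufficiently many smoothing steps converges uniformly in the level and the parameters.
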